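\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ar}{\Leftarrow}
\newcommand{\rar}{\rightarrow}
\newcommand{\lrar}{\leftrightarrow}
\newcommand{\tup}[1]{\mathbf{#1}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\uq}{\mathrm{Uniq}}
\newcommand{\off}{\mathit{off}}
\newcommand{\rt}{\mathit{root}}
\newcommand{\example}[1]{\medskip\noindent{\bf Example #1.}}

\title{Which First-Order Causal Theories Remain\\ Executable in Every Context?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferraris, Lee, Lierler, Lifschitz and Yang translated first-order causal rules with clauses in their heads into logic programs, and left open how to obtain executable code when a head contains quantifiers. Call a program executable if all quantifiers inside its rules occur under negation. We characterize the causal theories that have an executable translation, correct on all finite and infinite structures, whatever clausal rules are added to them. They are exactly the theories whose rules amount to finitely many clauses preceded by one block of existential quantifiers. Any other theory, extended by a fixed set of clausal rules, has a complete coanalytic set of countable models, and no auxiliary symbols make it executable. If the translation must be modular then the existential block is excluded too, so that the known translation already covers every possible case. Both characterizations hold also for arbitrary first-order sentences under the stable model semantics. We give a corresponding criterion for any class of countably infinite structures, and show that on finite structures modular translations cannot always preserve arity.
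\end{abstract}

\section{Introduction}

Expressive action languages are often given their semantics in the causal logic of McCain and Turner \cite{mt97,giu04}. The first-order version of that logic \cite{lif97} allows rules
\[
F\Ar G
\]
in which the head~$F$ and the body~$G$ are arbitrary formulas. The bodies that hold in a structure select a set of heads. The structure is a model if its explainable predicates are the only ones that satisfy these heads.

To reason about such theories with an answer set solver, we need to turn them into logic programs. McCain \cite{mcc97} did this for definite propositional theories, and Ferraris \cite{fer07} for all propositional theories. Ferraris, Lee, Lierler, Lifschitz and Yang \cite{fer12} handled first-order rules whose heads are disjunctions of literals, which they call D-rules. In the conclusion of their paper they suggest that positive existential quantifiers in heads might be translated also, and observe that it is unclear how the result could be made executable. The general theory of stable models \cite{fer11} faces the same difficulty. It gives a meaning to every first-order sentence, but its compiler {\sc f2lp} is guaranteed to be correct only under a restriction on quantifiers \cite{lee12}.

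The restrictions in these papers are sufficient conditions. In this paper we find conditions that are necessary and sufficient. As in \cite{fer12}, a translation has to be correct on all structures. Since action descriptions are built by adding rules, we ask that a theory remain translatable in every {\sl context}, that is, after any D-rules are added to it.

First, we prove a dichotomy (Theorem~\ref{th:main}). Suppose that the rules of a theory are equivalent to finitely many D-rules with a common block of existential quantifiers in front. Then, in every context, the theory has an executable translation whose stable models are in a one-to-one correspondence with its models. For every other theory, translation is impossible in one fixed context. This remains so if the program may be chosen nonconstructively, may use new predicate and function symbols, and has to be correct on countable structures only.

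Second, we consider modular translations, in which the program for a theory does not depend on the context. Such a translation exists only if the theory can be replaced by D-rules (Theorem~\ref{th:mod}). In this sense the translation from \cite{fer12} cannot be extended.

Third, we prove both results for arbitrary sentences under the stable model semantics (Theorem~\ref{th:sm}). In particular, if any modular compiler can turn a sentence into a disjunctive program, correctly on all structures, then that sentence can be rewritten, without new symbols, into a form that {\sc f2lp} handles already.

Finally, we look at restricted universes. For any class of countably infinite structures, such as Herbrand interpretations with function symbols, we give an exact topological criterion (Theorem~\ref{th:class}). On finite structures a translation always exists \cite{egm97,zzyz11,zz17}. We show that a modular one may need intensional predicates of higher arity than the explainable predicates (Theorem~\ref{th:fin}).

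The closest earlier results describe the power of disjunctive programs as a class. Over infinite Herbrand universes, the existence of a stable model is a $\Sigma^1_1$ condition \cite{mnr94,sch95,eg97}, and Zhang and Zhang \cite{zz17} note that on infinite structures some second-order sentences are beyond disjunctive programs. Facts of this kind show that some theories cannot be translated, but do not say which. Our main step is a preservation theorem that extracts a finite syntactic form from the mere existence of a translation. Its proof combines recursively saturated models, in the manner of Barwise and Schlipf \cite{bs76}, with Baire category in automorphism groups, in the manner of Vaught \cite{vau74}. It is analogous to the Chang--Makkai definability theorem \cite{ck90}, and related to results that turn infinitary quantifier prefixes into finitary ones \cite{hk24}.

We begin with examples (Section~\ref{sec:ex}) and a review of the two formalisms (Sections~\ref{sec:ct} and~\ref{sec:sm}). The theorems are stated in Sections~\ref{sec:main} and~\ref{sec:restr} and proved in Section~\ref{sec:proofs}.

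\section{Quantifiers in the Head Revisited}\label{sec:ex}

\subsection{One Witness}

\noindent{\bf Example 1.}
The rule
\begin{equation}\label{ex1}
\exists y\,\forall x\,(p(x)\lrar x=y)\Ar\top
\end{equation}
says that there is a cause for $p$ to hold of exactly one object; think of the location of a robot. Once $y$ is fixed, the head is a pair of clauses. A program can therefore examine the alternatives to~$p$ separately for each~$y$. We will see that this can be done in every context, but not modularly.

\subsection{Infinitely Many Witnesses}

\noindent{\bf Example 2.}
The rule
\begin{equation}\label{ex2}
\exists y\,p(x,y)\Ar\top
\end{equation}
says that there is a cause for every object~$x$ to be somewhere. Here a witness is chosen for each~$x$. Taken alone, the rule is harmless: it has no models with more than one element. But other rules can make these choices interact, and then executable code ceases to exist.

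\example{3}
The interaction can occur within a single rule:
\begin{equation}\label{ex3}
\neg p(x)\lor\exists y\,(e(x,y)\land p(y))\Ar\top,
\end{equation}
with $p$ explainable. The empty set always satisfies the head. Some nonempty set satisfies it iff there is an infinite walk along~$e$. So in the models of~(\ref{ex3}) the predicate $p$ is empty and $e$ has no infinite walks. Well-foundedness is not an analytic property, and Lemma~\ref{lem:arith} below shows that no executable program expresses it.

\subsection{Function Symbols}

Explainable function symbols, allowed in \cite{lif97}, conceal existential quantifiers. If $f$ is explainable and $e$ is the child relation of a tree, then the quantifier-free rule
\[
f(x)=x\lor(e(x,f(x))\land f(f(x))\neq f(x))\Ar\top
\]
says that $f$ is the identity and the tree is well-founded. An explainable function can always be replaced by its graph~$p$: rewrite the rules in terms of~$p$, and add $\exists!y\,p(\tup x,y)\Ar\top$. This gives a one-to-one correspondence between models. So in the rest of the paper only predicates are explainable.

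\section{Review: First-Order Causal Theories}\label{sec:ct}

Signatures are finite, and ``countable'' includes ``finite.'' A {\sl causal theory}~$T$ consists of a list~$\bp$ of {\sl explainable} predicate constants and finitely many rules $F\Ar G$ \cite{lif97}. Let $\bu$ be a list of predicate variables $u_p$, one for each $p\in\bp$. By $T^\dagger(\bu)$ we denote the conjunction, over all rules, of the universal closures of $G\rar F'$, where $F'$ is obtained from $F$ by substituting $\bu$ for $\bp$. The bodies are left unchanged. The theory stands for the sentence $\forall\bu(T^\dagger(\bu)\lrar\bu=\bp)$.

For any first-order formula $H(\bu)$ without free object variables, let $\uq[H]$ be the sentence
\[
H(\bp)\land\forall\bu\,(H(\bu)\rar\bu=\bp).
\]
Then $T$ is equivalent to $\uq[H_T]$, where
\[
H_T(\bu)\quad\text{is}\quad T^\dagger(\bp)\land T^\dagger(\bu).
\]

In a countable structure~$M$, a value of $\bu$ is a truth assignment to the ground atoms $u_p(\tup a)$, where $\tup a$ is a tuple of elements. These assignments form a compact metrizable space in the product topology. By $S_H(M)$ we denote the set of assignments that satisfy~$H$ in~$M$; it is a Borel set. We write $S_T(M)$ for $S_{H_T}(M)$. Thus $M$ is a model of~$T$ iff $S_T(M)$ consists of a single point, the extent of~$\bp$. Recall that a set is $F_\sigma$ if it is a countable union of closed sets.

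A {\sl D-rule} has the form
\begin{equation}\label{drule}
\bigvee_{A\in\mathit{Pos}}A\lor\bigvee_{A\in\mathit{Neg}}\neg A\Ar G,
\end{equation}
where $\mathit{Pos}$ and $\mathit{Neg}$ are finite sets of atoms with explainable predicates, and $G$ is arbitrary. A {\sl context} for~$T$ is a finite set~$D$ of D-rules. It may use new symbols, and new predicates may be declared explainable. The symbols of~$T$ keep their status.

\section{Review: Stable Models}\label{sec:sm}

Following \cite{fer12}, a {\sl program} is a conjunction of universal closures of rules $F\rar G$, where $F$ and $G$ contain no implications. A formula without implications is treated as a rule with the body~$\top$. When we place a formula under negation, we assume that its implications have been rewritten using $\neg$ and~$\lor$.

Each program $\Pi$ comes with a list $\bp$ of {\sl intensional} predicates. The formula $\Pi^\diamond(\bu)$ is obtained by substituting $\bu$ for those occurrences of $\bp$ that are not under negation. The {\sl stable models} of~$\Pi$ are the models of the sentence $\sm[\Pi]$, defined as
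\[
\Pi\land\neg\exists\bu\,(\bu<\bp\land\Pi^\diamond(\bu)).
\]
Here $\leq$ is componentwise inclusion, and $<$ is its strict part.

We call a program {\sl executable} if all its quantifiers, other than the universal closures of its rules, are under negation. The term refers to syntactic form only; we do not require that grounding terminate. Ordinary disjunctive programs are executable, and every executable program can be converted to an ordinary one with the help of auxiliary predicates \cite{lee12}.

Let $\Phi$ be a second-order sentence, such as a causal theory, and let $\Pi$ be a program in a possibly larger signature. The additional predicate and function symbols are called {\sl auxiliary}. We say that $\Pi$ {\sl represents} $\Phi$ on a class of structures if a structure from the class satisfies~$\Phi$ exactly when it can be expanded to a stable model of~$\Pi$. If no class is mentioned, all structures are meant. The representation is {\sl definitional} if $\sm[\Pi]$ is equivalent to the conjunction of~$\Phi$ with explicit first-order definitions of the auxiliary symbols.

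For a set $D$ of D-rules, the program $\tr[D]$ from \cite{fer12} has a new predicate $\widehat p$ for each explainable~$p$. Both $p$ and $\widehat p$ are intensional. The program consists of constraints saying that $\widehat p$ is the complement of~$p$, and of the rule
\begin{equation}\label{trd}
\neg\neg G\land\bigwedge_{A\in\mathit{Pos}}(\widehat A\lor\neg\widehat A)\land\bigwedge_{A\in\mathit{Neg}}(A\lor\neg A)\ \rar\ \bigvee_{A\in\mathit{Pos}}A\lor\bigvee_{A\in\mathit{Neg}}\widehat A
\end{equation}
for each rule~(\ref{drule}) of~$D$. It is executable. By the soundness theorem of \cite{fer12}, it represents~$D$ definitionally.

\section{Turning a Causal Theory into Executable Code}\label{sec:main}

\subsection{Three Types of Causal Theories}

A formula is {\sl clausal} if it is a finite conjunction of formulas
\begin{equation}\label{clause}
\forall\tup x\,(G\rar L_1\lor\dots\lor L_n)\qquad(n\geq0),
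\end{equation}
where each $L_i$ is a literal with a predicate variable from~$\bu$, and $G$ is a first-order formula that does not contain~$\bu$. The formula $G$ may contain quantifiers and the constants~$\bp$. A clausal formula may have free object variables. A formula is {\sl $\exists$-clausal} if it has the form $\exists\tup y\,C$ with $C$ clausal. By a {\sl sentence} of either kind we mean such a formula without free object variables.

We say that a causal theory~$T$ is
\begin{itemize}
\item {\sl clausal}, if $H_T$ is logically equivalent to a clausal sentence;
\item {\sl tame}, if $H_T$ is logically equivalent to an $\exists$-clausal sentence;
\item {\sl wild}, if it is not tame.
\end{itemize}
Up to equivalence, the clausal sentences are the formulas $D^\dagger(\bu)$ for finite sets $D$ of D-rules. So a clausal theory can be replaced by D-rules in every context. If $T$ is tame then so is $T\cup D$ for any context~$D$.

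Every ground instance of~(\ref{clause}) involves finitely many of the atoms $u_p(\tup a)$. Consequently $S_T(M)$ is closed if $T$ is clausal, and $F_\sigma$ if $T$ is tame.

\example{1, continued}
Theory~(\ref{ex1}) is tame. It is not clausal, because in an infinite universe the empty set is a limit of singletons.

\example{2, continued}
Let $M$ be countably infinite, with $p$ identically true. The relations satisfying $\forall x\exists y\,u(x,y)$ form a dense $G_\delta$ set with a dense complement. By the Baire category theorem this set is not~$F_\sigma$. Thus theory~(\ref{ex2}) is wild.

\subsection{Arbitrary Translations}

One context suffices for testing all theories with the explainable symbols~$\bp$. It has a new explainable predicate $\off$, a new object constant $\rt$, and new non-explainable predicates $\mathit{split}$, $\mathit{dead}$, $\mathit{yes}_p$ and $\mathit{no}_p$. Its rules, for all $p\in\bp$, are
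\begin{equation}\label{d0}
\begin{array}{rcl}
\off(x)\lor\neg\off(y)\lor\neg\off(z)&\Ar&\mathit{split}(x,y,z),\\
\off(x)&\Ar&\mathit{dead}(x),\\
\off(x)\lor p(\tup w)&\Ar&\mathit{yes}_p(x,\tup w),\\
\off(x)\lor\neg p(\tup w)&\Ar&\mathit{no}_p(x,\tup w),\\
\neg\off(\rt)\lor\off(x)&\Ar&\top,\\
\neg\off(\rt)\lor p(\tup w)&\Ar&p(\tup w),\\
\neg\off(\rt)\lor\neg p(\tup w)&\Ar&\neg p(\tup w).
\end{array}
\end{equation}
We denote this context by $D_0$.

The structures with universe $\N$ form a Polish space. A subset of such a space is {\sl analytic} if it is a projection of a Borel set, and {\sl coanalytic} if its complement is analytic. A coanalytic set is {\sl complete} if every coanalytic set reduces to it by a Borel map. A complete coanalytic set is not analytic \cite{kec95}.

\begin{theorem}\label{th:main}
For any causal theory $T$, the following conditions are equivalent.
\begin{enumerate}
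\item[(a)] $T$ is tame.
\item[(b)] For every context $D$, some executable program represents $T\cup D$ definitionally on all structures.
\item[(c)] Some executable program represents $T\cup D_0$ on countable structures.
\item[(d)] $S_T(M)$ is $F_\sigma$ for every countable structure $M$.
\end{enumerate}
If $T$ is wild then the models of $T\cup D_0$ with universe $\N$ form a complete coanalytic set.
\end{theorem}

The program in~(b) can be computed from $T$ and~$D$: search for a proof that $H_T$ is equivalent to an $\exists$-clausal sentence, and apply Lemma~\ref{lem:sat}. Tameness itself is undecidable. Indeed, if $G$ is a sentence not containing~$p$, then by~(d) the rule $\exists y\,p(x,y)\Ar G$ is wild iff $G$ has an infinite model.

\subsection{Modular Translations}

The translation $\tr$ works rule by rule. To extend it to a theory~$T$ in the same spirit, we would need one program that can be conjoined with the translation of any context. Let $\Pi$ be an executable program whose intensional predicates include $\bp$ and~$\widehat{\bp}$. We call $\Pi$ a {\sl modular translation} of~$T$, on a class of structures, if
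\[
\Pi\land\tr[D]\quad\text{represents}\quad T\cup D
\]
on that class for every context $D$ that avoids the auxiliary symbols of~$\Pi$. The intensional predicates of the conjunction are those of its two parts. Here and below, a structure is counted as belonging to a class if its reduct to the signature of~$T$ does.

\begin{theorem}\label{th:mod}
A causal theory has a modular translation on all structures iff it is clausal. A theory that is not clausal has no modular translation even on countable structures.
\end{theorem}

\subsection{Sentences under the Stable Model Semantics}

In \cite{fer11}, $\sm[F]$ is defined for any sentence~$F$ with intensional predicates~$\bp$, using a formula $F^*(\bu)$ in place of $F^\diamond(\bu)$. The operation $*$ substitutes $\bu$ for $\bp$ in atoms, commutes with $\land$, $\lor$ and the quantifiers, and turns $F\rar G$ into $(F^*\rar G^*)\land(F\rar G)$. Negation is implication with the consequent~$\bot$. Since $F^*(\bp)$ is equivalent to~$F$, the sentence $\sm[F]$ is equivalent to $\uq[H_F]$, where
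\[
H_F(\bu)\quad\text{is}\quad\bu\leq\bp\land F\land F^*(\bu).
\]
Clausal, tame and wild sentences are defined as above, with $H_F$ in place of~$H_T$. A {\sl context} for~$F$ is any executable program~$\Delta$. It may have new symbols and new intensional predicates, and the symbols of~$F$ keep their status.

\begin{theorem}\label{th:sm}
Let $F$ be a first-order sentence with intensional predicates $\bp$.
\begin{enumerate}
\item[(i)] If $F$ is tame then, for every context $\Delta$, some executable program represents $\sm[F\land\Delta]$ definitionally. If $F$ is wild then, for a context $\Delta_0$ depending only on~$\bp$, the stable models of $F\land\Delta_0$ with universe $\N$ form a complete coanalytic set, and no executable program represents $\sm[F\land\Delta_0]$ on countable structures.
\item[(ii)] $F$ is clausal iff there is an executable program $\Pi$, with $\bp$ among its intensional predicates, such that $\Pi\land\Delta$ represents $\sm[F\land\Delta]$ on all structures for every context $\Delta$ avoiding the auxiliary symbols of~$\Pi$. In that case $\Pi$ can be chosen without auxiliary symbols.
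\end{enumerate}
\end{theorem}

\section{Restricting the Universe}\label{sec:restr}

In applications we often care only about Herbrand interpretations, or about structures in which arithmetic is standard. Condition~(d) of Theorem~\ref{th:main} remains the exact criterion under any such restriction.

\begin{theorem}\label{th:class}
Let $T$ be a causal theory, and let $\mathcal K$ be any class of countably infinite structures of its signature. The following conditions are equivalent.
\begin{enumerate}
\item[(a)] For every context $D$, some executable program represents $T\cup D$ on~$\mathcal K$.
\item[(b)] $S_T(M)$ is $F_\sigma$ for every $M\in\mathcal K$.
\end{enumerate}
\end{theorem}

The programs constructed for this theorem guess an enumeration of the universe, and we do not claim that they are definitional.

\example{3, continued}
If every element has finitely many $e$-successors then $S_T(M)$ is closed for theory~(\ref{ex3}). On countably infinite structures of this kind the theory is executable in every context, even if there is no bound on the number of successors.

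\medskip
On finite structures every causal theory is represented by an executable program, because disjunctive programs with auxiliary symbols express all $\Sigma^1_2$ properties there \cite{egm97,zz17}. Quantifiers can be eliminated by moving along a guessed successor relation and recording the progress in predicates with additional arguments \cite{zzyz11}. Additional arguments enlarge the set of ground atoms. For modular translations, some increase is unavoidable.

\begin{theorem}\label{th:fin}
Let $k\geq1$, and let $T$ consist of the rule
\[
\exists\tup y\,(e(\tup x,\tup y)\land p(\tup y))\Ar\top,
\]
where $\tup y$ has length $k$, $\tup x$ has length $2k$, and $p$ is explainable. Every modular translation of~$T$ on finite structures has an intensional predicate of arity greater than~$k$.
\end{theorem}

The auxiliary symbols that are not intensional are unrestricted in this theorem. So it holds also when an order and arithmetic are available to the program.

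\section{Proofs}\label{sec:proofs}

We prove Theorem~\ref{th:main} in the order (a), (b), (c), (d), (a). The first implication is established in Section~\ref{ssec:tame}, the second is trivial, and the other two occupy Sections~\ref{ssec:wild} and~\ref{ssec:pres}. The remaining theorems are derived afterwards.

\subsection{The Tame Case}\label{ssec:tame}

The following construction is the saturation technique of Eiter and Gottlob \cite{eg95}, with parameters.

\begin{lemma}\label{lem:sat}
If $H$ is an $\exists$-clausal sentence then some executable program represents $\uq[H]$ definitionally.
\end{lemma}

\begin{proof}
Let $H$ be $\exists\tup y\,C$. For each $p\in\bp$, take new variables~$\tup w$, write $\tup z$ for the tuple $\tup y\tup w$, and let $C_p(\tup z,\bu)$ be the clausal formula
\[
C\land(p(\tup w)\rar\neg u_p(\tup w))\land(\neg p(\tup w)\rar u_p(\tup w)).
\]
We assume that its bound variables are distinct from~$\tup z$. The sentence $\uq[H]$ is equivalent to
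\begin{equation}\label{nocounter}
H(\bp)\land\bigwedge_{p\in\bp}\neg\exists\tup z\,\exists\bu\,C_p(\tup z,\bu).
\end{equation}
Introduce predicates $b_p$, $t_{pq}$ and $f_{pq}$ for $p,q\in\bp$. They will be the only intensional predicates. For a literal~$L$ in~$C_p$, let $L'$ be $f_{pq}(\tup z,\tup t)$ if $L$ is $u_q(\tup t)$, and $t_{pq}(\tup z,\tup t)$ if $L$ is $\neg u_q(\tup t)$. The program $\Pi$ consists of $\neg\neg H(\bp)$ and the rules
\[
\begin{array}{l}
t_{pq}(\tup z,\tup v)\lor f_{pq}(\tup z,\tup v),\\
\neg\neg G\land L_1'\land\dots\land L_n'\rar b_p(\tup z)\qquad\text{for each conjunct (\ref{clause}) of }C_p,\\
b_p(\tup z)\rar t_{pq}(\tup z,\tup v)\land f_{pq}(\tup z,\tup v),\\
\neg b_p(\tup z)\rar\bot.
\end{array}
\]
It is executable. A structure satisfies~$\Pi$ iff it satisfies $H(\bp)$ and all auxiliary predicates are identically true. Consider such a structure.

Suppose that a strictly smaller assignment satisfies $\Pi^\diamond$. By the third rule, it makes some $b_p(\tup c)$ false. Define each $u_q$ to be $t_{pq}(\tup c,\cdot)$ under this assignment. By the first rule, $L'$ is true whenever $L$ is false. Since $b_p(\tup c)$ is false, the second rule shows that $C_p(\tup c,\bu)$ holds.

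Conversely, suppose that $C_p(\tup c,\bu)$ holds. Make $b_p(\tup c)$ false, let $t_{pq}(\tup c,\cdot)$ be $u_q$, let $f_{pq}(\tup c,\cdot)$ be its complement, and leave all other atoms true. This strictly smaller assignment satisfies~$\Pi^\diamond$.

Thus $\sm[\Pi]$ says that~(\ref{nocounter}) holds and the auxiliary predicates are identically true.
\end{proof}

If $T$ is tame then so is $T\cup D$. Consequently (a) implies~(b).

\subsection{A Topological Obstruction}\label{ssec:wild}

The next lemma is a version of a known fact \cite{mnr94,eg97}.

\begin{lemma}\label{lem:arith}
The stable models with universe $\N$ of an executable program form a Borel set. Their reducts to any smaller signature form an analytic set.
\end{lemma}

\begin{proof}
In a given structure, each ground instance of a conjunct of $\bu\leq\bp\land\Pi^\diamond(\bu)$ is a propositional formula in finitely many atoms $u_p(\tup a)$. A model of $\Pi$ is stable iff, for each true atom $p(\tup a)$, these instances are inconsistent with $\neg u_p(\tup a)$. By propositional compactness, this means that finitely many of them are. For a fixed finite set of instances, the inconsistency is a first-order condition on the structure, with parameters, and so is Borel. Stability is obtained from such conditions by countable unions and intersections. Taking reducts is a projection.
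\end{proof}

We use two classical results.
\begin{itemize}
\item Hurewicz's theorem \cite[Theorem~21.18]{kec95}: if an analytic subset $S$ of a Polish space is not $F_\sigma$, then the space contains a homeomorphic copy $C$ of the Cantor set such that $C\setminus S$ is countable and dense in~$C$.
\item The well-founded trees on $\N$ form a complete coanalytic set \cite[Section~27.A]{kec95}. A tree on $\N$ is a nonempty set of finite sequences of natural numbers that is closed under prefixes.
\end{itemize}

\begin{lemma}\label{lem:hard}
Let $M$ be a structure with universe $\N$ such that $S_T(M)$ is not $F_\sigma$. There is a Borel map $\tau\mapsto M_\tau$, from trees on $\N$ to expansions of~$M$, such that $M_\tau$ is a model of $T\cup D_0$ iff $\tau$ is well-founded.
\end{lemma}

\begin{proof}
Write $S$ for $S_T(M)$, and $P$ for the extent of~$\bp$ in~$M$. The set $S$ is nonempty, so $T^\dagger(\bp)$ holds in~$M$, and $P\in S$. There are infinitely many atoms $u_p(\tup a)$, since otherwise $S$ would be finite. Enumerate them, and identify assignments with infinite binary sequences.

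{\it Describing a closed set by the context.} Let $K$ be a closed set of assignments. Identify the universe with the set of finite binary strings by a fixed bijection, and expand $M$ as follows:
\begin{itemize}
\item $\rt$ is the empty string, and $\off$ is identically true;
\item $\mathit{split}(x,y,z)$ holds iff $y=x0$ and $z=x1$;
\item $\mathit{yes}_p(x,\tup a)$ holds iff $x$ has the digit~1 in the position of $u_p(\tup a)$, and $\mathit{no}_p(x,\tup a)$ holds iff it has the digit~0 there;
\item $\mathit{dead}(x)$ holds iff $x$ is not a prefix of any member of~$K$.
\end{itemize}
Let a pair $(U,V)$ satisfy $D_0^\dagger$, where $V$ is the value of the variable for~$\off$. If $V(\rt)$ is true then, by the last three rules of~(\ref{d0}), $V$ is identically true and $U=P$. This pair does satisfy $D_0^\dagger$. If $V(\rt)$ is false then, by the first rule, $V$ is false on all prefixes of some infinite sequence. By the second rule this sequence belongs to~$K$, and by the next two it equals~$U$. Conversely, every $U\in K$ satisfies $D_0^\dagger$ together with the $V$ that is false exactly on the prefixes of~$U$. So the expansion is a model of $T\cup D_0$ iff $K\cap S=\emptyset$.

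{\it Describing a tree by a closed set.} Take $C$ from Hurewicz's theorem, and let $C\setminus S=\{q_0,q_1,\dots\}$. For every finite sequence $s$ of natural numbers we choose a nonempty set $W_s$, clopen in~$C$, and a point $c_s\in W_s\setminus S$. For the empty sequence, $W_s=C$. Given $W_s$ and $c_s$, choose for each $n\in\N$ a set $W_{sn}\subseteq W_s$ that
\begin{itemize}
\item has diameter at most $2^{-|s|}$,
\item is contained in the ball of radius $2^{-n}$ around $c_s$, and
\item does not contain $q_{|s|}$.
\end{itemize}
This is possible because $C$ has no isolated points and has a basis of clopen sets. The points $c_{sn}$ exist by density. Let $K_\tau$ be the closure of $\{c_s:s\in\tau\}$.

If $\tau$ has an infinite branch then the points $c_s$ along it converge. The limit belongs to all sets $W_s$ along the branch, and so differs from every~$q_i$. Thus it belongs to $K_\tau\cap S$.

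Now let $\tau$ be well-founded. For $s\in\tau$, let $B_s$ be the set of the points $c_t$ such that $t\in\tau$ and $s$ is a prefix of~$t$. Then
\[
B_s=\{c_s\}\cup\bigcup_{n:\ sn\in\tau}B_{sn},
\]
and $B_{sn}$ lies within distance $2^{-n}$ of~$c_s$. By well-founded induction, every $B_s$ is closed. Hence $K_\tau=\{c_s:s\in\tau\}$, and this set is disjoint from~$S$.

Let $M_\tau$ be the expansion that describes $K_\tau$. Only the predicate $\mathit{dead}$ depends on~$\tau$. It holds of $x$ iff $\tau$ contains no $s$ such that $x$ is a prefix of $c_s$. This is a closed condition on~$\tau$, so the map is Borel.
\end{proof}

If (d) fails then, by Lemma~\ref{lem:hard}, the set of well-founded trees reduces to the set of models of $T\cup D_0$ with universe~$\N$. The latter set is coanalytic, since a causal theory is a universal second-order sentence. Therefore it is complete coanalytic, and (c) fails by Lemma~\ref{lem:arith}.

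\subsection{From Topology to Syntax}\label{ssec:pres}

Every first-order formula $G$ that does not contain $\bu$ is equivalent to the clausal formula $\neg G\rar\bot$. Up to equivalence, the clausal formulas are closed under conjunction and disjunction. For disjunction, distribute, rename bound variables apart, and use the equivalence between
\[
\forall\tup x(G\rar\alpha)\lor\forall\tup x'(G'\rar\alpha')
\quad\text{and}\quad
\forall\tup x\tup x'(G\land G'\rar\alpha\lor\alpha').
\]
It follows that the $\exists$-clausal formulas are closed under these connectives as well.

A structure is {\sl recursively saturated} if it realizes every finitely satisfiable recursive set of formulas with finitely many free variables and parameters. Every consistent theory in a finite signature has a countable recursively saturated model. In such a model, and in each of its reducts, any two tuples of the same type are related by an automorphism \cite{bs76,ck90}. Below, $(M,A,B)$ is the expansion of~$M$ by two values $A$, $B$ of~$\bu$. Types and automorphisms are always those of $M$ alone.

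\begin{lemma}\label{lem:pair}
Let $\Gamma$ be the class of clausal sentences or the class of $\exists$-clausal sentences. If $H$ is not equivalent to a member of~$\Gamma$, then there is a countable recursively saturated structure $(M,A,B)$ such that $A\in S_H(M)$, $B\notin S_H(M)$, and every member of $\Gamma$ true of $A$ is true of~$B$.
\end{lemma}

\begin{proof}
Treat $\bu$ as a list of constants. We first claim that there are a model $(M_1,A_1)$ of~$H$ and a model $(M_2,B_2)$ of $\neg H$ such that every member of $\Gamma$ true in the first is true in the second. Otherwise, by compactness, each model of~$H$ satisfies some member of~$\Gamma$ that entails~$H$. By compactness again, $H$ entails a finite disjunction of these members. Then $H$ is equivalent to that disjunction, contrary to the assumption.

Sentences without $\bu$ are equivalent to members of~$\Gamma$, so $M_1$ and $M_2$ are elementarily equivalent. Write the complete theories of $(M_1,A_1)$ and $(M_2,B_2)$ with two disjoint copies of~$\bu$. By Robinson's consistency theorem \cite{ck90}, their union is consistent. Take a countable recursively saturated model of the union.
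\end{proof}

For tuples $\tup a$, $\tup b$ of the same length, we write $\tup a\preceq\tup b$ if $C(\tup a,A)$ implies $C(\tup b,B)$ for every clausal formula $C(\tup y,\bu)$. In that case $\tup a$ and $\tup b$ have the same type.

\begin{lemma}\label{lem:move}
Let $(M,A,B)$ be countable and recursively saturated, and let $\tup a\preceq\tup b$. For every tuple~$\tup d$ there is an automorphism $f$ of $M$ such that $f\tup a=\tup b$, and $fA$ agrees with $B$ on all atoms with arguments from~$\tup d$.
\end{lemma}

\begin{proof}
Let $\delta(\tup x,\bu)$ be the conjunction of all literals with predicates from $\bu$ and arguments from $\tup x$ that hold of $\tup d$ under~$B$. Consider the recursive set consisting of $\delta(\tup x,A)$ and the formulas
\[
G(\tup b,\tup d)\rar G(\tup a,\tup x)
\]
for all formulas $G(\tup y,\tup x)$ in the signature of~$M$. If this set were not finitely satisfiable then, for some $G$ with $G(\tup b,\tup d)$ true, we would have
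\[
\forall\tup x\,(G(\tup a,\tup x)\rar\neg\delta(\tup x,A)).
\]
This is a clausal property of $\tup a$ and~$A$, so it would hold of $\tup b$ and~$B$. But it fails there for $\tup x=\tup d$.

Consequently the set is realized by some tuple~$\tup c$. The tuples $\tup a\tup c$ and $\tup b\tup d$ have the same type. Take an automorphism $f$ that maps the first to the second. Since $\delta(\tup c,A)$ holds, so does $\delta(\tup d,fA)$.
\end{proof}

\begin{lemma}\label{lem:pres}
Let $H(\bu)$ be a first-order formula without free object variables.
\begin{enumerate}
\item[(i)] If $S_H(M)$ is closed for all countable $M$ then $H$ is equivalent to a clausal sentence.
\item[(ii)] If $S_H(M)$ is $F_\sigma$ for all countable $M$ then $H$ is equivalent to an $\exists$-clausal sentence.
\end{enumerate}
\end{lemma}

\begin{proof}
In each part, assume that the conclusion fails, and take $(M,A,B)$ from Lemma~\ref{lem:pair}. The set $S=S_H(M)$ is invariant under the automorphisms of~$M$.

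(i) The relation $\preceq$ holds between the empty tuples. By Lemma~\ref{lem:move}, $B$ belongs to the closure of the orbit of~$A$. This orbit is contained in the closed set~$S$, so $B\in S$, which is a contradiction.

(ii) Let $S$ be the union of closed sets $S_0,S_1,\dots$. The automorphisms of~$M$ form a Polish space under pointwise convergence, and the map $g\mapsto gA$ is continuous. So this space is covered by the closed sets $\{g:gA\in S_i\}$. By the Baire category theorem, one of them contains a nonempty basic open set. That is, for some $i$, some tuple $\tup a$ and some automorphism~$g_0$,
\begin{equation}\label{baire}
gA\in S_i\quad\text{for every automorphism $g$ with }g\tup a=g_0\tup a.
\end{equation}

Consider the recursive set of the formulas $C(\tup a,A)\rar C(\tup y,B)$ for all clausal~$C$. Any finitely many clausal formulas true of $\tup a$ and $A$ can be conjoined into one formula~$C$. The sentence $\exists\tup y\,C$ is true of~$A$, and therefore of~$B$. So the set is finitely satisfiable, and it is realized by some tuple~$\tup b$. Thus $\tup a\preceq\tup b$.

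The tuples $\tup b$ and $g_0\tup a$ have the same type. Fix an automorphism $h$ with $h\tup b=g_0\tup a$. For any tuple $\tup d$, take $f$ from Lemma~\ref{lem:move}. Then $hf\tup a=g_0\tup a$, so $hfA\in S_i$ by~(\ref{baire}). Also $hfA$ agrees with $hB$ on the atoms with arguments from~$h\tup d$. Since $\tup d$ is arbitrary and $S_i$ is closed, $hB\in S_i$. By invariance $B\in S$, which is a contradiction.
\end{proof}

Part~(ii) shows that (d) implies~(a). It shows also that (d) fails for every wild theory, so that the last assertion of Theorem~\ref{th:main} follows from Section~\ref{ssec:wild}. The proof of that theorem is complete.

\subsection{Modular Translations}\label{ssec:mod}

\begin{proof}[Proof of Theorem~\ref{th:mod}]
If $T$ is clausal then $H_T$ is equivalent to $E^\dagger(\bu)$ for a finite set $E$ of D-rules. Then $T\cup D$ is equivalent to $E\cup D$ for every context~$D$. By the soundness theorem of \cite{fer12}, $\tr[E]$ is a modular translation of~$T$.

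Now assume that $T$ is not clausal, and that $\Pi$ is a modular translation of it on countable structures. By Lemma~\ref{lem:pres}(i), the set $S=S_T(M)$ is not closed for some countable~$M$. Choose $Q_1,Q_2,\ldots\in S$ that converge to a point $Q\notin S$. Since $S$ is nonempty, it contains the extent $P$ of~$\bp$.

Let $D_1$ be the following context, with a new explainable propositional symbol $r$ and new non-explainable predicates $e_p$ for $p\in\bp$:
\[
\begin{array}{rclrcl}
r\lor p(\tup w)&\Ar&e_p(\tup w),\qquad&\neg r\lor p(\tup w)&\Ar&p(\tup w),\\
r\lor\neg p(\tup w)&\Ar&\neg e_p(\tup w),\qquad&\neg r\lor\neg p(\tup w)&\Ar&\neg p(\tup w).
\end{array}
\]
Expand $M$ by making $r$ true and interpreting the predicates $e_p$ according to an assignment~$U$. Exactly two pairs satisfy $D_1^\dagger$, namely $(P,\text{true})$ and $(U,\text{false})$. So the expansion is a model of $T\cup D_1$ iff $U\notin S$.

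Let $\Pi_1$ be $\Pi\land\tr[D_1]$. The expansion for $U=Q$ extends to a stable model $N$ of~$\Pi_1$. Let $N_i$ be obtained from~$N$ by changing the predicates $e_p$ from $Q$ to~$Q_i$. These predicates occur only in rules that have $r$ as a disjunct of the consequent, so $N_i$ satisfies~$\Pi_1$. But $N_i$ is not stable, because $Q_i\in S$. Hence $\Pi_1^\diamond$ is satisfied in $N_i$ by an assignment $X_i$ strictly below the extent of the intensional predicates.

If $X_i$ made $r$ true then it would satisfy $\Pi_1^\diamond$ in $N$ as well, contrary to stability. So $r$ is false in every~$X_i$. By compactness, a subsequence of the $X_i$ converges to an assignment~$X$. It makes $r$ false, and so it is also strictly below the extent of the intensional predicates. Each ground instance of a rule of $\Pi_1^\diamond$ depends on finitely many atoms of the assignment and finitely many atoms $e_p(\tup a)$; the rest of the structure is the same in $N$ and all~$N_i$. Therefore $X$ satisfies $\Pi_1^\diamond$ in~$N$. This contradicts the stability of~$N$.
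\end{proof}

\subsection{Stable Models of Arbitrary Sentences}

\begin{proof}[Proof of Theorem~\ref{th:sm}]
Under the assumption $\bu\leq\bp$, the formula $(\neg G)^*$ is equivalent to $\neg G$ \cite{fer11}. So for a program $\Delta$ the formula $H_\Delta$ is equivalent to
\[
\bu\leq\bp\land\Delta\land\Delta^\diamond(\bu).
\]
If $\Delta$ is executable then each rule of $\Delta^\diamond$ is a Boolean combination of atoms containing $\bu$ and formulas not containing it. Converting to conjunctive normal form, we see that $H_\Delta$ is equivalent to a clausal sentence. Furthermore, $H_{F\land\Delta}$ is equivalent to $H_F\land H_\Delta$.

In the other direction, let $D$ be a finite set of D-rules. Let $\Delta[D]$ be the executable program that has the rule
\[
\neg\neg G\land\bigwedge_{A\in\mathit{Neg}}A\rar\bigvee_{A\in\mathit{Pos}}A
\]
for each rule~(\ref{drule}) of~$D$, with the explainable predicates taken as intensional. Then
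\begin{equation}\label{hdelta}
H_{\Delta[D]}\quad\text{is equivalent to}\quad\bu\leq\bp\land H_D.
\end{equation}
In these formulas $\bp$ includes any new intensional predicates.

(i) If $F$ is tame then so is $F\land\Delta$, and Lemma~\ref{lem:sat} applies. If $F$ is wild then, by Lemma~\ref{lem:pres}(ii), $S=S_{H_F}(M)$ is not $F_\sigma$ for some countable~$M$. Take $\Delta_0=\Delta[D_0]$, and form the structures $M_\tau$ from this set~$S$ as in Lemma~\ref{lem:hard}. All members of~$S$ are below the extent of~$\bp$, and $\off$ is identically true. So the first conjunct in~(\ref{hdelta}) excludes no pair $(U,V)$ with $U\in S$. As in that lemma, $M_\tau$ is a stable model of $F\land\Delta_0$ iff $\tau$ is well-founded. The set of stable models is coanalytic, hence complete, and Lemma~\ref{lem:arith} applies.

(ii) If $H_F$ is equivalent to $E^\dagger(\bu)$ then, by~(\ref{hdelta}), it is equivalent to $H_{\Delta[E]}$. So we can take $\Pi=\Delta[E]$. If $F$ is not clausal, use the argument of Section~\ref{ssec:mod} with $S=S_{H_F}(M)$ and with $\Delta[D_1]$ in place of $\tr[D_1]$. That argument needs two facts. First, the expansion for $U\in\{Q,Q_1,Q_2,\dots\}$ is a stable model of $F\land\Delta[D_1]$ iff $U\notin S$. This follows from~(\ref{hdelta}), because all these assignments are below~$P$. Second, the predicates $e_p$ occur only in quantifier-free rules that have $r$ as a disjunct of the consequent. This is true of $\Delta[D_1]$.
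\end{proof}

\subsection{Restricted Universes}

For Theorem~\ref{th:class} we need two results of effective descriptive set theory.
\begin{itemize}
\item The effective Arsenin--Kunugui theorem \cite[Section~4F]{mos09}: a nonempty $\Delta^1_1(z)$ set that is a countable union of compact sets has a $\Delta^1_1(z)$ member.
\item Kleene's theorem on restricted quantification \cite[4D.3]{mos09}: if $R(U,z)$ is $\Pi^1_1$ then so is $\exists U\in\Delta^1_1(z)\,R(U,z)$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{th:class}]
If (b) fails for some $M\in\mathcal K$ then (a) fails for $D_0$, by Lemmas~\ref{lem:arith} and~\ref{lem:hard}.

Assume (b), and let $T'$ be $T\cup D$, with the explainable symbols $\bp'$. For a structure $M'$ of its signature with universe~$\N$, consider the condition
\begin{equation}\label{hyp}
\begin{array}{l}
\text{the extent of $\bp'$ belongs to $S_{T'}(M')$, and}\\
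\text{no other member of $S_{T'}(M')$ is $\Delta^1_1(M')$.}
\end{array}
\end{equation}
Membership in $S_{T'}(M')$ is arithmetical, uniformly in~$M'$. So by Kleene's theorem~(\ref{hyp}) is a $\Sigma^1_1$ condition on~$M'$.

Suppose that the reduct $M$ of $M'$ is isomorphic to a member of~$\mathcal K$. Then $S_{T'}(M')$ is the intersection of a closed set with the preimage of $S_T(M)$ under a projection, and so is~$F_\sigma$. It remains $F_\sigma$ when the extent of $\bp'$ is removed. Since the space is compact, the Arsenin--Kunugui theorem shows that~(\ref{hyp}) holds iff $M'$ is a model of~$T'$.

It remains to express a $\Sigma^1_1$ condition by a program, which is a familiar construction \cite{mnr94,sch95}. Write~(\ref{hyp}) as $\exists Z\,\theta$. Here $Z$ is a unary predicate, and $\theta$ is a first-order sentence in $Z$, the symbols of~$T'$, and new symbols $0$, $s$, $+$, $\times$ with their standard meaning. Let $\alpha$ be the conjunction of the axioms of Robinson arithmetic for these symbols. Take the program
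\[
\mathit{nat}(0),\qquad\mathit{nat}(x)\rar\mathit{nat}(s(x)),\qquad\neg\mathit{nat}(x)\rar\bot,\qquad\neg\neg(\alpha\land\theta),
\]
whose only intensional predicate is $\mathit{nat}$. In its stable models every element is the value of a numeral, so the arithmetical symbols form a copy of standard arithmetic. Thus a structure can be expanded to a stable model iff it has an isomorphic copy with universe $\N$ that satisfies~(\ref{hyp}). On~$\mathcal K$, this means that the structure is a model of~$T'$.
\end{proof}

For Theorem~\ref{th:fin} we need two combinatorial results.
\begin{itemize}
\item The sparsification lemma \cite{ipz01}: for all $\ell$ and $\varepsilon>0$ there is a $c'$ such that every $\ell$-CNF with $v$ variables is equivalent to a disjunction of at most $2^{\varepsilon v}$ formulas in $\ell$-CNF, each with at most $c'v$ clauses.
\item Lov\'asz's form of the Kruskal--Katona theorem \cite[Problem~13.31]{lov79}: if a family consists of $\binom xj$ sets of size~$j$, where $x\geq j$ is real, then for every $w\leq j$ at least $\binom xw$ sets of size~$w$ are contained in its members.
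\end{itemize}
Consider a CNF whose variables include $v_1,\dots,v_n$. Its {\sl projection} is the family of subsets of $\{1,\dots,n\}$ obtained by restricting its satisfying assignments to these variables.

\begin{lemma}\label{lem:cnf}
For all positive integers $c$, $\ell$ and all sufficiently large $n$, there are $n^2$ nonempty subsets of $\{1,\dots,n\}$ such that the family $S$ of the sets that meet all of them is not the projection of any $\ell$-CNF with at most $cn$ variables.
\end{lemma}

\begin{proof}
Choose an integer $w$ with $2n^2\leq2^w\leq4n^2$. Pick $n^2$ sets of size~$w$, independently and uniformly. Each of them is disjoint from a fraction $2^{-w}$ of all sets, so $|S|\geq2^{n-1}$ in every outcome.

Call a family $Z$ {\sl large} if $|Z|\geq(n+1)2^{0.9n}$. Suppose that $S$ is the projection of an $\ell$-CNF with at most $cn$ variables. By sparsification with $\varepsilon=1/(20c)$, the family $S$ contains a large family that is the projection of an $\ell$-CNF with at most $cn$ variables and $O(n)$ clauses. There are $2^{O(n\log n)}$ such projections. It suffices to show that, with positive probability, $S$ contains none of the large ones.

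Fix a large family $Z$. For some $j$, at least $2^{0.9n}$ of its members have complements of size~$j$. For large $n$ this forces $j\geq w$. Write the number of these complements as $\binom xj$. Since $\binom xj\leq2^{x+1}$, we have $x\geq0.9n-1$. Consequently the probability that a random set of size $w$ is disjoint from some member of~$Z$ is at least
\[
\binom xw\Big/\binom nw\ \geq\ \Bigl(\frac{x-w}{n}\Bigr)^w\ \geq\ 0.85^w\ \geq\ 2^{-w/4}\ \geq\ (2n)^{-1/2}.
\]
So the probability of $Z\subseteq S$ is at most $\exp(-n^{3/2}/\sqrt2)$. The sum of these probabilities over $2^{O(n\log n)}$ families tends to~0.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fin}]
Assume that $\Pi$ is a modular translation on finite structures with $c$ intensional predicates, all of arity at most~$k$. Let $\ell\geq1$ bound the number of occurrences of atoms in a rule of~$\Pi$. Take a universe of a large size $m$, let $n=m^k$, and identify the $k$-tuples with $1,\dots,n$. There are $n^2$ values of~$\tup x$. Interpret $e$ so that the sets $e(\tup x,\cdot)$ are those from Lemma~\ref{lem:cnf}, and let the extent $P$ of $p$ consist of all tuples. Name all elements by new object constants. For the resulting structure~$M$, the set $S_T(M)$ is the family $S$ of that lemma.

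For a family $Y$ with $P\notin Y$, let $D_Y$ be the context consisting of the rules
\[
\bigvee_{\tup a\notin Q}p(\tup a)\lor\bigvee_{\tup a\in Q}\neg p(\tup a)\Ar\top\qquad(Q\in Y).
\]
The structure $M$ is a model of $T\cup D_Y$ iff $S\setminus\{P\}\subseteq Y$. Fix $Y=S\setminus\{P\}$, and expand $M$ to a stable model $N$ of $\Pi\land\tr[D_Y]$.

Let $\mathcal C$ be the set of assignments that satisfy $\Pi^\diamond$ in~$N$ and are below or equal to the extent $X_0$ of the intensional predicates. Grounding shows that $\mathcal C$ is defined by an $\ell$-CNF with at most $cn$ variables. For $X\in\mathcal C$, let $X_p$ be its component for~$p$. In~$N$ the predicate $p$ is identically true and $\widehat p$ is identically false. So, by~(\ref{trd}), the rule for $Q$ contributes the condition $X_p\neq Q$ to $\tr[D_Y]^\diamond$.

Since $N$ is stable, every $X\in\mathcal C$ other than $X_0$ has $X_p\in Y$. On the other hand, take any $Q\in Y$. The structure $N$ satisfies $\Pi\land\tr[D_{Y\setminus\{Q\}}]$, but by modularity it is not a stable model of this program. Hence some $X\in\mathcal C$ other than $X_0$ has $X_p\notin Y\setminus\{Q\}$, so that $X_p=Q$. Finally, $X_0$ belongs to $\mathcal C$, and its component for $p$ is~$P$. Thus the projection of $\mathcal C$ is exactly~$S$, which contradicts Lemma~\ref{lem:cnf}.
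\end{proof}

\section{Conclusion}

We have determined which causal theories, and which sentences under the stable model semantics, can be turned into executable programs in every context, correctly on all structures. One outer block of existential quantifiers can be accommodated. Anything beyond it, unless it can be removed by an equivalent transformation, allows a fixed context to express well-foundedness. If the translation is modular then the outer block has to be removable too.

These results classify a theory together with its contexts. As Example~2 shows, a wild theory can be executable when no rules are added to it.

The finite case is less well understood. Theorem~\ref{th:fin} shows that a modular translation may have to increase arity by one. We do not know whether the necessary increase is unbounded for theories with unary explainable predicates, or whether some form of that theorem holds without modularity.

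\end{document}
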